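# The shape of the identified set: sharp bounds for the Markov link method under random selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a cell can be assigned a type by either of two techniques, but never by both. The Markov link method of Loper et al. constrains the *link* between the techniques by applying each to several subpopulations. With fewer subpopulations than types, many links may fit the data exactly. Which conclusions survive? We answer this asymptotically for $L=o(n)$ randomly selected subpopulations and $n$ types, none far more abundant than average. For every link and every bounded test function chosen in advance, the sharp bounds are given by an explicit deterministic convex program, up to an arbitrarily small loosening or tightening of its constraints. This slack is unnecessary when a fixed fraction of labels are noise. The result holds for Gaussian selection weights when $L\gtrsim\log n$, and for all subgaussian weights when $L\gg\log n\log\log n$. At $L\asymp\log n$ the answer depends on the law of the weights. We find it for finitely valued weights, sparse test functions, and links that are sparse apart from diffuse noise. For a noisy permutation observed through random subsets, it is given by the Gilbert–Varshamov distance.

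## Significance Statement

Experiments that destroy their specimens can often be combined only up to an ambiguity that no amount of data removes. For large problems with randomly chosen subpopulations, this paper computes that ambiguity, question by question, for any hypothesized link. It thereby shows how many subpopulations a given scientific question requires.

## Introduction

A laboratory has two ways to classify neurons and wants to know how they relate. How often do they disagree? Are the disagreements between neighboring types or between distant ones?

The Markov link method (MLM) of Loper et al. [1] approaches such questions without measuring any cell twice. It assumes that the conditional law $g(y|x)$ of one label given the other is the same in every subpopulation. Each subpopulation then supplies linear equations for $g$. The links that solve them form the *identified set*.

That paper found this set hard to predict. A permutation of $n$ types can be determined by $\log_2n+1$ subpopulations, far fewer than a count of equations suggests. Yet in simulations, mixing a permutation with noise destroyed convergence. For the unidentified case, its Appendix D proposes reporting the smallest and largest expectations of a test function over the identified set. It leaves open when these bounds are tight enough to be useful.

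Here we compute those bounds for random subpopulations. We show that the random linear equations can be replaced by one deterministic convex constraint for each value of $y$. Section 1 sets up the problem, Section 2 describes the result, and Section 3 applies it to cell-type taxonomies. The appendices contain the formal statements and proofs.

## 1 The identified set

Let $X\in\{1,\dots,n\}$ have law $p$ in the unselected population. Let $Y$ take values in a finite set of any size, with law $q>0$. The true joint law is $P(x,y)=p(x)g(y|x)$. Write $\Pi$ for the set of couplings of $p$ and $q$. We describe $Q\in\Pi$ by its *columns* $u_y=Q(\cdot,y)/q(y)$, and write $w_y$ for the columns of $P$.

We observe the unselected population and $L$ subpopulations, in which $X$ has the laws
$$f(x|\ell)\propto p(x)(1+\tau Z_{\ell x}),\qquad \ell=1,\dots,L.$$
The $Z_{\ell x}$ are independent, with a common law $\nu$ of mean zero and variance one. Any $\tau>0$ that keeps the weights nonnegative will do, and it may depend on $Z$. For example, random signs with $\tau=1$ describe procedures that each capture a random half of the types.

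With unlimited samples we learn the laws of $X$ and of $Y$ in each population. The identified set is therefore
$$\Theta=\{Q\in\Pi:\ Zu_y=Zw_y\text{ for all }y\}.$$
A question about the link is a test function $\phi(x,y)\in[-1,1]$. Its sharp upper bound is
$$U(\phi)=\max_{Q\in\Theta}\langle\phi,Q\rangle,\qquad \langle\phi,Q\rangle=\sum_{x,y}\phi(x,y)Q(x,y),$$
and its sharp lower bound is $-U(-\phi)$.

## 2 Mathematical results

Throughout, $L=o(n)$ and no type is far more abundant than average. Appendix A gives the exact assumptions and states the results of this section as Theorem 1.

### 2.1 A deterministic program

Define
$$r(M)=\sqrt{1-(1+M/L)^{-2/L}},\qquad b(u)=\sum_{x:\,u(x)>0}u(x)\,r\big(1/u(x)\big),\tag{1}$$
and
$$\mathcal C(t)=\{Q\in\Pi:\ \|w_y-u_y\|_2\le t\,b(u_y)\text{ for all }y\},\qquad V(t)=\max_{Q\in\mathcal C(t)}\langle\phi,Q\rangle.\tag{2}$$
The function $b$ is concave, so this is a convex program. It does not involve $Z$.

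Suppose $\nu$ is Gaussian and $L\gtrsim\log n$, or $\nu$ is subgaussian and $L\gg\log n\log\log n$. We prove that for **every link and every test function**, with probability tending to one,
$$V(1-\epsilon)-\epsilon\ \le\ U(\phi)\ \le\ V(1+\epsilon)+\epsilon.\tag{3}$$
If the link has a *noise floor*, meaning $g(y|x)\ge\gamma q(y)$ for a fixed $\gamma>0$, then $U(\phi)-V(1)\to0$ in probability.

Here is the intuition. Call the $x$th column $Z_x$ of $Z$ the *signature* of type $x$. The data reveal the average signature behind each label $y$. A false link can imitate this average by choosing types whose signatures happen to point the right way. Given $M$ candidates, it can reach a correlation of about $r(M)$. So $b(u)$ is the discrepancy that a column can conceal.

### 2.2 Logarithmically many subpopulations

When $(\log n)/L\to R\in(0,\infty)$, the law $\nu$ matters. Suppose it has finite support. Suppose also that each $y$ has a set $S_y$ of $s$ types, with $s$ fixed, outside which $\phi(\cdot,y)$ vanishes and $w_y\le n^{-1+o(1)}$.

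Let $z=(z_1,\dots,z_s)$ have independent coordinates with law $\nu$. Let $\mathcal K$ be the set of $v\in\mathbb R^s$ for which $z$ can be coupled with some $z_0\sim\nu$ so that
$$\mathbb E[z_0\mid z]=\langle v,z\rangle,\qquad I(z_0;z)\le R,$$
where $I$ is mutual information in nats. Then (3) and its noise-floor version hold with
$$\mathcal C(t)=\{Q\in\Pi:\ (w_y-u_y)|_{S_y}\in t\,u_y(S_y^c)\,\mathcal K\ \text{ for all }y\}.\tag{4}$$

### 2.3 The main difficulty

The harder half of (3) is the construction of false links. They must satisfy every equation exactly, and all their columns compete for the same types. If one column cannot be altered, it keeps types that other columns need. Those columns may then fail in turn. We stop this cascade by giving each column a backup plan, and we use hypercontractivity to show that few backup plans can be blocked at once.

## 3 Consequences for cell-types

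Let $p$ be uniform and split the $X$-types into classes $S_y$ of size $s$. The second technique reports the correct class, except that with fixed probability $\gamma\in(0,1]$ it reports a uniformly random class. The case $s=1$ is the kind of link studied in Simulation II of [1]. The formulas below are proved in Appendix E.

**Near and far errors.** Group the classes into families of $M$ types, with $s\ll M\ll n$. Let $e_1$ be the probability of reporting the wrong family, and $e_2$ that of reporting the wrong class in the right family. In the setting of Section 2.1, suppose $\sqrt s\,r(n)\to\theta\in(0,\infty)$ and $\sqrt s\,r(M)\to\theta'$. The pairs consistent with the data converge to the polygon
$$e_1,e_2\ge0,\qquad e_1+e_2\le1,\qquad|e_1+e_2-\gamma|\le\theta e_1+\theta'e_2.\tag{5}$$
In particular, the sharp interval for the total error rate converges to
$$\left[\frac{\gamma}{1+\theta},\ \min\Big\{1,\frac{\gamma}{(1-\theta)_+}\Big\}\right].\tag{6}$$
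For $\theta<1$ the width is $O(\gamma)$. For $\theta\ge1$ the data cannot exclude that almost every label is wrong, however small $\gamma$ is. Taking $\gamma=1$ shows that the independent link is not identified here, although the point estimate of [1] converges for independent links in its simulation.

**Random halves.** Now let $s=1$, let each procedure capture a random half of the types, and let $(\log n)/L\to R\in(0,\log2]$. Let $\delta\le1/2$ be the Gilbert–Varshamov distance, defined by $\mathsf H(\delta)=\log2-R$ with $\mathsf H$ the binary entropy. The interval converges to
$$\left[\frac{\gamma}{2(1-\delta)},\ \min\Big\{1,\frac{\gamma}{2\delta}\Big\}\right].$$
With $L=2\log_2n$ and $\gamma=0.05$, this is about $[0.028,0.227]$. Gaussian weights give about $[0.029,0.171]$.

## 4 Relation to prior work

The MLM equations are those of ecological regression [2], which identifies the link when the subpopulations have full rank. Schur et al. [3] characterize identification of sparse effects from unpaired data in fewer environments. Optimization over $\Theta$ is an instance of simultaneous optimal transport, whose existence and duality theory is developed by Wang and Zhang [4]. These works do not evaluate the bounds for large random designs.

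The closest mathematics concerns a single column. Donoho and Tanner [5] locate the recovery threshold for an $s$-sparse probability vector at $L\sim2s\log(n/L)$ when $\log n\ll L\ll n$. This agrees with the boundary $\theta=1$ in (6). The order $\sqrt{\log(n/L)/L}$ of the Euclidean ambiguity goes back to Kashin and to Garnaev and Gluskin [6]. Entropy thresholds for hulls of random sign vectors appear in [7, 8], and sharp values for a different class of random linear programs appear in [9]. Our result treats all columns jointly and gives the extent of the solution set in each fixed direction when recovery fails.

Several ideas are borrowed. Averaging a selection from a random set is standard in partial identification [10]. Our reweighting adapts the soft covering of Wyner [11] and Cuff [12]. The information constraint defining $\mathcal K$ is a martingale Schrödinger problem [13].

## 5 Conclusion and future work

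For the random designs considered here, the sharp bounds of the MLM are governed by a deterministic convex program. The results are asymptotic and ignore sampling error. They concern test functions chosen independently of the design, and they do not resolve individual entries of the link. We have not treated $L$ proportional to $n$. For non-Gaussian weights with $L=O(\log n\log\log n)$, we have treated only the setting of Section 2.2.

## A Exact details

Let $n\to\infty$ with $\nu$ fixed. The number $L$, the range of $Y$, and $p,g,\phi$ may depend on $n$ in any nonrandom way, with $|\phi|\le1$. We assume the following.

- **Few subpopulations.** $L=o(n)$. Put $\Lambda=\log(1+n/L)$.
- **No dominant type.** $p\le\kappa/n$, where $\log\kappa=o(\Lambda)$.
- **Design.** One of the following holds.
  - **(G)** $\nu$ is Gaussian and $L\ge c_0\log n$ for a fixed $c_0>0$.
  - **(S)** $\nu$ is subgaussian and $L/(\log n\log\log n)\to\infty$.
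  - **(F)** $\nu$ has finite support and $(\log n)/L\to R\in(0,\infty)$. Outside sets $S_y$ of fixed size $s$, we have $\phi(\cdot,y)=0$ and $w_y\le\kappa/n$.

**Theorem 1.** *Define $\mathcal C(t)$ by (2) under (G) or (S), and by (4) under (F). For every $\epsilon\in(0,1/2)$,*
$$\mathbb P\big(V(1-\epsilon)-\epsilon\le U(\phi)\le V(1+\epsilon)+\epsilon\big)\to1.$$
*If also $g(y|x)\ge\gamma q(y)$ for all $x,y$ and a fixed $\gamma>0$, then $U(\phi)-V(1)\to0$ in probability.*

The proof occupies Appendices A–D.

### A.1 Conventions and a common form

Put $\rho=r(n)$. Then $\Lambda\to\infty$, $\rho^2\asymp\Lambda/L$, $\rho\le1-c$, and $L^{-1/2}=o(\rho)$. Constants $c,C$ may depend on fixed parameters, and all estimates are uniform in $x,y$. A quantity is *negligible* if it is $O(\Lambda^{-j})$ for every $j$. We write $\eta$ for negligible quantities, which may change from line to line. For example, $\kappa L/n$ is negligible.

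A matrix $A$ with columns $a_y$ has entries $q(y)a_y(x)$. We write $A_x$ for a row sum and $A(\mathcal X,\mathcal Y)$ for a block sum. To *shrink* a vector is to multiply its coordinates by factors in $[0,1]$.

In every case, the constraint defining $\mathcal C(t)$ reads $N_y(w_y-u_y)\le t\,b_y(u_y)$. Under (G) and (S), take $N_y=\|\cdot\|_2$ and $b_y=b$. Under (F), take
$$N_y(v)=\rho\inf\{t>0:v|_{S_y}\in t\mathcal K\},\qquad b_y(a)=\rho\,a(S_y^c).$$
For $a,a'\ge0$ of total mass at most one, these functions satisfy:

- **(P1)** $N_y$ is convex, positively homogeneous, at most $C\|\cdot\|_2$, and not increased by shrinking.
- **(P2)** $b_y$ is concave and nondecreasing, and $b_y(a+a')=b_y(a)+b_y(a')+O(L^{-1/2})$.
- **(P3)** $b_y(a)\le\min\{\rho,\ \rho\|a\|_1+L^{-1/2}\}$. If $a\le C\kappa/n$, then $b_y(a)\ge\rho\|a\|_1-o(\rho)$.
- **(P4)** If $a\le(w_y-1/L)_+$, then $b_y(a)=o(\rho)$.

To check this under (G) and (S), put $\operatorname{cor}(I)=\sqrt{1-e^{-2I/L}}$, so that $r(M)=\operatorname{cor}(\log(1+M/L))$. Then
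$$\operatorname{cor}(I+I')\le\operatorname{cor}(I)+\sqrt{2I'/L}.\tag{7}$$
Since $r$ is concave, $t\mapsto t\,r(1/t)$ is concave. Being nonnegative on $[0,\infty)$, it is also nondecreasing and subadditive. The rest of (P2) follows from $b(a)+b(a')\le2b((a+a')/2)$ and (7). If $a$ has mass $\mu\le1$ on at most $M$ points, Jensen's inequality and (7) give
$$b(a)\le\mu\,r(M/\mu)\le\mu\,r(M)+L^{-1/2}.\tag{8}$$
Taking $M=n$ and $M=L$ gives the upper bounds in (P3) and (P4). The lower bound in (P3) follows from (7).

Under (F), only (P1) needs comment. Describe a coupling by its density $k$ with respect to $\nu^{s+1}$. The marginal and mean constraints are linear in $(k,v)$, and the information $\mathbb E[k\log k]$ is convex. Hence $\mathcal K$ is a compact convex subset of the unit ball. The densities $1+z_0\langle v,z\rangle$ show that it contains a neighborhood of zero. Averaging $k$ over $z_i$ sets $v_i$ to zero without increasing the information. With convexity, this shows that $\mathcal K$ is closed under shrinking.

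*The second assertion of Theorem 1 follows from the first.* A noise floor gives $w_y\ge\gamma p$, so eventually $b_y(w_y)\ge\gamma\rho/2$. Let $Q\in\mathcal C(1+\epsilon)$ and $\lambda=8\epsilon/\gamma\le1$. Then
$$(1-\lambda)N_y(w_y-u_y)\le(1-\epsilon)(1-\lambda)b_y(u_y)+2\epsilon\rho\le(1-\epsilon)\,b_y\big((1-\lambda)u_y+\lambda w_y\big).$$
Thus $(1-\lambda)Q+\lambda P\in\mathcal C(1-\epsilon)$, and $V(1+\epsilon)-V(1-\epsilon)\le16\epsilon/\gamma$.

### A.2 Tools

We use four published results.

- **Matrix deviation** [14]. For bounded $T\subset\mathbb R^n$, with probability at least $1-2e^{-t^2}$,
$$\sup_{a\in T}\big|\|Za\|_2-\sqrt L\|a\|_2\big|\le C_0\Big(\mathbb E\sup_{a\in T}|\langle\mathbf g,a\rangle|+t\sup_{a\in T}\|a\|_2\Big).$$
Here $\mathbf g$ is standard Gaussian and $C_0$ depends only on $\nu$.
- **Symmetrization and contraction** [15]. Let the $F_x$ be independent random functions, the $\varphi_x$ be 1-Lipschitz with $\varphi_x(0)=0$, and the $\varepsilon_x$ be independent random signs. Then
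$$\mathbb E\sup_i\Big|\sum_x\big[\varphi_x(F_x(i))-\mathbb E\varphi_x(F_x(i))\big]\Big|\le4\,\mathbb E\sup_i\Big|\sum_x\varepsilon_xF_x(i)\Big|.$$
- **Hypercontractivity** [16, 17]. Let $T_\sigma$ be the Ornstein–Uhlenbeck operator with correlation $\sigma$, or the operator $\sigma\,\mathrm{Id}+(1-\sigma)\mathbb E$ on a fixed finite probability space. For $0<\sigma<1$ there is $c_1\in(0,1]$ such that $\|T_\sigma^{\otimes L}F\|_2\le\|F\|_{2/(1+c_1)}$ for all $L$ and $F$.
- **Types** [18]. The empirical law of $L$ independent samples on $j$ symbols has Kullback–Leibler divergence more than $t$ from the true law with probability at most $(L+1)^je^{-Lt}$.

**Lemma 1.** *Let $\pi\le C\kappa/n$ be a nonrandom probability vector. With probability tending to one:*

*(a) For all $a$, $\big|\|Za\|_2-\sqrt L\|a\|_2\big|\le\frac12\sqrt L\|a\|_2+C\sqrt\Lambda\|a\|_1$.*

*(b) $\|Z\pi\|_2=o(1)$, and $\sum_x\pi(x)|\beta_0+\langle\beta,Z_x\rangle|\ge c\|(\beta_0,\beta)\|_2$ for all $\beta_0,\beta$.*

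*Proof.* (a) Let $T$ be the unit ball of the norm $\sqrt L\|a\|_2/(8C_0)+\sqrt\Lambda\|a\|_1$. We have
$$|\langle\mathbf g,a\rangle|\le2\sqrt\Lambda\|a\|_1+\|a\|_2\,\|(|\mathbf g|-2\sqrt\Lambda)_+\|_2.$$
The last norm has second moment at most $Cne^{-2\Lambda}=o(L)$, so the expected supremum over $T$ is at most $2+o(1)$. Apply matrix deviation with $t=\sqrt L/(8C_0)$.

(b) We have $\mathbb E\|Z\pi\|_2^2\le C\kappa L/n$. For a unit vector $(\beta_0,\beta)$, the variable $\beta_0+\langle\beta,Z_x\rangle$ has second moment one and bounded fourth moment. Its absolute value therefore has mean at least $c$. By contraction, the expected uniform deviation of the sum from its mean is $O(\sqrt{\kappa L/n})$. ∎

## B A normal form

Say that $Q\in\Pi$ *nearly satisfies level $t$* if
$$\sum_yq(y)\big(N_y(w_y-u_y)-t\,b_y(u_y)\big)_+=o(\rho).$$
We approximate such a $Q$ by removing mass from $P$, adding mass, and filling the remainder from a diffuse reservoir $\pi$.

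**Lemma 2.** *Fix $t\in[1/2,1]$ and $\epsilon\in(0,1)$, and let $Q$ nearly satisfy level $t$. For large $n$, either $\|Q-P\|_1\le5\epsilon$, or there is $Q'\in\Pi$ with $\|Q'-Q\|_1\le8\epsilon$ and the following structure. Its columns are $w_y-d_y+a_y+m_y\pi$ on a set $\mathcal A$, and $w_y$ elsewhere. Here $0\le d_y\le w_y$, $0\le a_y\le\Lambda^2/L$, $m_y\ge\epsilon^2$, and $\pi$ is a probability vector. The matrices $D,A$ with columns $d_y,a_y$ on $\mathcal A$ satisfy*
$$D_x-A_x=m\pi(x),\qquad m\ge\epsilon^2,\qquad \epsilon D_x\le\pi(x)\le\kappa/(\epsilon^2n).$$
*Moreover, for $y\in\mathcal A$,*
$$\max\{N_y(d_y),\,N_y(d_y-a_y)\}\le t\,\big(b_y(a_y)+m_y\rho\big)+o(\rho).\tag{9}$$
*In particular, $Q'\in\mathcal C(t+o(1))$.*

*Proof.* Put
$$e_y=\min(w_y,u_y,1/L),\qquad d^0_y=(w_y-u_y)_++e_y,\qquad a^0_y=(u_y-w_y)_++e_y.$$
Then $Q=P-D^0+A^0$, the matrices $D^0$ and $A^0$ have equal marginals, and $\|e_y\|_2\le L^{-1/2}$.

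By Markov's inequality, $N_y(w_y-u_y)\le t\,b_y(u_y)+o(\rho)$ outside a set of $q$-mass $o(1)$. Let $\mathcal A$ consist of the columns that satisfy this and have $\|d^0_y\|_1\ge\epsilon$. Let $D$ be $D^0$ restricted to $\mathcal A$, so that $\|D^0-D\|_1\le\epsilon+o(1)$. If $\|D\|_1\le\epsilon$, the first alternative holds. Otherwise obtain $A$ from $A^0$ in four steps.

1. Delete the columns outside $\mathcal A$.
2. Cap each $a_y^0$ at $\Lambda^2/L$.
3. Scale down each row whose sum exceeds $D_x$ until it equals $D_x$.
4. Multiply by $1-\epsilon$.

Steps 1, 3 and 4 each lose mass at most $\epsilon+o(1)$. Under (G) and (S), step 2 loses at most $L\|a^0_y\|_2^2/\Lambda^2=O(1/\Lambda)$ per column, because $\|a_y^0\|_2\le C\rho$. Under (F) the cap exceeds one.

Put $m=\|D\|_1-\|A\|_1$, $m_y=\|d_y\|_1-\|a_y\|_1$ and $\pi(x)=(D_x-A_x)/m$. Then $Q'\in\Pi$, and step 4 gives the stated bounds on $m,m_y,\pi$. Also $m\le3\epsilon+o(1)$, so $\|Q'-Q\|_1\le7\epsilon+o(1)$.

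For any $0\le a\le a^0_y$, the vector $d_y-a$ is a shrinking of $w_y-u_y$ plus a vector bounded in absolute value by $e_y$. By (P1), $N_y(d_y-a)\le t\,b_y(u_y)+o(\rho)$. Now $u_y$ is the sum of $a_y$, the vector $a^0_y-a_y$ of mass $m_y$, and the vector $u_y-a^0_y\le(w_y-1/L)_+$. So (P2)–(P4) give (9).

Finally, each altered column $u'_y$ has $b_y(u'_y)\ge b_y(a_y)+m_y\rho-o(\rho)$ and $N_y(w_y-u_y')\le N_y(d_y-a_y)+o(\rho)$. Since $m_y\ge\epsilon^2$, the last claim follows. ∎

## C The upper bound

Suppose that along a subsequence, $U(\phi)>V(1+\epsilon)+\epsilon$ with probability bounded away from zero. Let $\mathcal E$ be the intersection of this event with that of Lemma 1(a). Choose a measurable maximizer in $\Theta$, with columns $W_y$, and let $Q$ be its conditional expectation given $\mathcal E$. Then $\langle\phi,Q\rangle>V(1+\epsilon)+\epsilon$.

We show that $Q$ nearly satisfies level one. Lemma 2, applied with $\epsilon/10$, then gives a contradiction. Note that conditioning on $\mathcal E$ increases expectations of nonnegative variables by at most a constant factor.

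### C.1 Designs (G) and (S)

Fix $y$ and drop it from the notation. On $\mathcal E$, Lemma 1(a) gives $\|W-w\|_2\le C\rho$, and hence $\|W-u\|_2\le C\rho$. Let
$$H=\{x:|w(x)-u(x)|>\sqrt\Lambda/L\}.$$
Then $|H|\le2L/\sqrt\Lambda$ and $\|(w-u)1_{H^c}\|_2=o(\rho)$. We may assume $H$ is nonempty.

Let $e$ be the unit vector along $(w-u)1_H$, and put $\xi_x=\langle Z_x,Ze\rangle/L-e(x)$. This is an average of $L$ independent centered subexponential variables, so each of its $L^j$ norms is $O(L^{-1/2})$. Since $Z(W-w)=0$,
$$\langle w-W,e\rangle=\sum_x(W(x)-w(x))\,\xi_x.$$
The sums $\sum_xw(x)\xi_x$ and $\sum_Hu(x)\xi_x$ have $L^1$ norm $O(L^{-1/2})$. By Cauchy–Schwarz, $\sum_H(W-u)(x)\xi_x$ has $L^1$ norm at most $C\rho\sqrt{|H|/L}=o(\rho)$ on $\mathcal E$. Therefore
$$\|w-u\|_2\le\mathbb E\Big[\sum_{x\notin H}W(x)\xi_x\,\Big|\,\mathcal E\Big]+o(\rho).\tag{10}$$

For $x\notin H$, the vectors $Z_x$ and $Ze$ are independent. Under (S), put $\xi_x'=\xi_x$. Under (G), let $\xi_x'$ be the cosine of the angle between them, so that
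$$|\xi_x-\xi'_x|\le\big|\|Z_x\|_2^2/L-1\big|+\big|\|Ze\|_2^2/L-1\big|.$$
Because $\sum_yq(y)W_y=p$, replacing $\xi$ by $\xi'$ in (10) costs $O(L^{-1/2})$ on average over $y$. The $L^j$ norms of $\xi'_x$ are again $O(L^{-1/2})$.

Uniformly for $I\le2\Lambda$,
$$\mathbb P(\xi'_x>\operatorname{cor}(I))\le e^{-(1-o(1))I}.$$
Under (G) this is the spherical cap bound $\mathbb P(\xi'_x>t)\le(1-t^2)^{(L-1)/2}$. Under (S) it is Bernstein's inequality, since the summands have variance one and $\operatorname{cor}(2\Lambda)\to0$.

Fix $\alpha\in(0,1)$ and put
$$\bar u=\max(u,1/n),\qquad I_x=\log\Big(1+\frac1{L\bar u(x)}\Big)\le\Lambda,\qquad t_x=\operatorname{cor}(I_x+\alpha\Lambda).$$
Hölder's inequality with a large fixed exponent gives
$$\mathbb E(\xi'_x-t_x)_+^2\le CL^{-1}e^{-I_x-\alpha\Lambda/2}\le C\bar u(x)e^{-\alpha\Lambda/2}.$$
With all sums over $H^c$,
$$\sum W(x)\xi'_x\le\sum W(x)t_x+\sum u(x)|\xi'_x|+\|W-u\|_2\Big(\sum(\xi'_x-t_x)_+^2\Big)^{1/2}.$$
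The last two terms have conditional expectation $o(\rho)$. By (7), the first has conditional expectation at most $b(u)+\sqrt{2\alpha\Lambda/L}$. As $\alpha$ is arbitrary, $Q$ nearly satisfies level one.

### C.2 Design (F)

For $x\notin S_y$, let $\hat\nu_{xy}$ be the empirical law of $(Z_{\ell x},Z_{\ell S_y})$ over $\ell$. Call $y$ *typical* if two conditions hold: every $\hat\nu_{xy}$ has divergence at most $R+o(1)$ from $\nu^{s+1}$, and the empirical law of $Z_{\ell S_y}$ is within $o(1)$ of $\nu^s$. By the types bound and a union bound over $x$, each $y$ is typical with probability $1-o(1)$.

Fix $\delta>0$ and a typical $y$. Suppose first that $W_y(S_y^c)<\delta$. Every pattern $z\in(\operatorname{supp}\nu)^s$ occurs among the rows of $Z_{\cdot S_y}$, and these patterns span $\mathbb R^s$. So $ZW_y=Zw_y$ gives $N_y(w_y-W_y)\le C\delta$.

Otherwise, average the laws $\hat\nu_{xy}$ with weights proportional to $W_y(x)$. By convexity the resulting law has divergence at most $R+o(1)$. Under it, the equation $ZW_y=Zw_y$ gives
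$$\mathbb E[z_0\mid z]=\langle v,z\rangle,\qquad v=(w_y-W_y)|_{S_y}/W_y(S_y^c).$$
Its $z_0$-marginal is within $\delta^{-1}\sum_xW_y(x)\|\hat\nu_x-\nu\|_1$ of $\nu$, where $\hat\nu_x$ is the empirical law of $Z_x$. The $q$-average of this error is $\delta^{-1}\sum_xp(x)\|\hat\nu_x-\nu\|_1$, which tends to zero in mean. By compactness of the set of laws on a finite alphabet, $v\in(1+\delta)\mathcal K$, except on columns of expected $q$-mass $o(1)$.

Letting $\delta\to0$ gives $\mathbb E\sum_yq(y)(N_y(w_y-W_y)-b_y(W_y))_+\to0$. Since $\rho\asymp1$, Jensen's inequality shows that $Q$ nearly satisfies level one. This completes the upper bound.

## D The lower bound

Let $Q$ attain $V(1-\epsilon)$. Apply Lemma 2 with $t=1-\epsilon$ and with $\epsilon/10$ in place of $\epsilon$. In the first alternative we are done, since $P\in\Theta$.

In the second, move the fraction $1-\epsilon/2$ of each reservoir share $m_y\pi$ into $a_y$, and reduce $m_y$ and $m$ accordingly. By (9) and (P1)–(P3), for $y\in\mathcal A$ we now have
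$$\max\{N_y(d_y),\,N_y(d_y-a_y)\}\le b_y(a_y)-c\rho.\tag{11}$$
We also have $m,\ m_y,\ \|a_y\|_1\ge c$, and
$$a_y\le2\Lambda^2/L,\qquad D_x-A_x=m\pi(x),\qquad D_x\le C\pi(x)\le C'\kappa/n.$$

Under (F) we make one more change. The part of $A$ outside the sets $S_y$ has mass at least $c$, by (11). Replace it with the product measure having the same marginals. Then $a_y\le C\kappa/n$ outside $S_y$, and the entries on $S_y$ move by $O(\kappa/n)$. So (11) persists, and $\langle\phi,Q'\rangle$ changes by $o(1)$.

It suffices to find, with probability tending to one, an element of $\Theta$ with value $\langle\phi,Q'\rangle+o(1)$.

### D.1 Reweighting

Fix $\alpha\in(0,1/2)$. Given $y$ and a vector $v$ with $N_y(v)\le\rho$, we define for each $z\in\mathbb R^n$ a probability density $k_v(z_0\mid z)$ with respect to $\nu$. Its mean is denoted $\zeta_v(z)$.

- **(G)** Take $\zeta_v=\langle v,z\rangle$ and the density of $N(\zeta_v,1-\|v\|_2^2)$.
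- **(S)** Here $\rho^2\log L\to0$, so we can choose $B$ with $B\rho\to0$ and $B^2/\log L\to\infty$. Let $\zeta_v$ be $\langle v,z\rangle$ clipped to $[-B\rho,B\rho]$, and take $k_v=1+\psi(z_0)\zeta_v$. Here $\psi$ is finitely valued, with $\mathbb E\psi=0$, $\mathbb E[z_0\psi]=1$ and $\mathbb E\psi^2\le1+\alpha/8$. A rescaled conditional expectation of $z_0$ on a fine finite partition has these properties.
- **(F)** Let $\bar v$ keep only the coordinates of $v$ in $S_y$ that have magnitude at least $1/L$. Take a density witnessing $\bar v|_{S_y}\in\mathcal K$, averaged over the coordinates where $\bar v$ vanishes. Then $\zeta_v=\langle\bar v,z\rangle$.

Let $T_\lambda$ act on $z_0$, as the Ornstein–Uhlenbeck operator under (G) and as $\lambda\,\mathrm{Id}+(1-\lambda)\mathbb E$ otherwise. Then $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$, and the density $T_\lambda k_v$ has mean $\lambda\zeta_v$ and bounded variance. Define $J(\lambda)$ by $\operatorname{cor}(J(\lambda))=\lambda\rho$ under (G) and (S), and by $J(\lambda)=\lambda\Lambda$ under (F). In every case $J(\lambda)\le\lambda\Lambda$.

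In the next lemma, $a_y$ denotes a general input vector.

**Lemma 3.** *For $y\in\mathcal A$, let $a_y\ge0$ have mass at most one, and let $v_y$ vanish on its support. Suppose*
$$N_y(v_y)\le\rho,\qquad\|v_y\|_1\le C,\qquad\sum_yq(y)|v_y|\le C\kappa/n.$$
*Under (F), suppose also that $|v_y|\le C\kappa/n$ outside $S_y$. Let $\lambda_{xy}\in[0,1]$ satisfy $La_y(x)\le e^{-J(\lambda_{xy})-\alpha\Lambda}$. Define*
$$K_{xy}=\prod_\ell T_{\lambda_{xy}}k_{v_y}(Z_{\ell x}\mid Z_{\ell\cdot}),\qquad\hat a_y(x)=a_y(x)K_{xy}\,1\{La_y(x)K_{xy}\le e^{-\alpha\Lambda/2}\}.$$
*Then:*

*(i) $\mathbb E[a_y(x)K_{xy}-\hat a_y(x)]\le\eta\,a_y(x)$, and $\mathbb E|\langle\chi,\hat a_y-a_y\rangle|\le\eta$ for each nonrandom $\chi\in[-1,1]^n$.*

*(ii) For each $y$, $\|Z\hat a_y-(\sum_xa_y(x)\lambda_{xy})Zv_y\|_2=o(1)$ outside an event of negligible probability.*

*(iii) $\mathbb E\sum_x|\hat A_x-A_x|\le\eta$.*

*Proof.* We first bound a moment. For fixed $\beta\in(0,1]$ and large $n$,
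$$\log\mathbb EK_{xy}^{1+\beta}\le\beta\big(J(\lambda_{xy})+\alpha\Lambda/4\big)+C\beta^2\Lambda.$$
To see this, let $k$ be one factor of $K_{xy}$.

- Under (G), Gaussian integration gives $\mathbb Ek^{1+\beta}=(1-t^2)^{-\beta/2}(1-\beta^2t^2)^{-1/2}$, where $t=\lambda_{xy}\|v_y\|_2$.
- Under (S), $k-1$ is centered and uniformly $o(1)$. Hence $\mathbb Ek^{1+\beta}\le1+\frac{\beta(1+\beta)}2(1+\alpha/8+o(1))\lambda_{xy}^2\rho^2$.
- Under (F), $k$ is bounded, and $\mathbb E[k\log k]\le\lambda_{xy}R$ by convexity. Hence $\mathbb Ek^{1+\beta}\le1+\beta\lambda_{xy}R+C\beta^2$.

Truncation occurs only when $K_{xy}>e^{J(\lambda_{xy})+\alpha\Lambda/2}$. Markov's inequality with small $\beta$ now proves the first part of (i).

Next, condition on the signatures outside the support of $a_y$. The terms $\hat a_y(x)Z_x$ become independent. The vector $\zeta=(\zeta_{v_y}(Z_{\ell\cdot}))_\ell$ becomes fixed, and it satisfies $\mathbb E\|\zeta\|_2^2\le C\Lambda$. Under the density $K_{xy}$, the vector $Z_x$ has mean $\lambda_{xy}\zeta$ and covariance at most $C\,\mathrm{Id}$.

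Let $\eta_x$ be the probability of truncation under this density, so that $\mathbb E\eta_x\le\eta$. By Cauchy–Schwarz, the conditional mean of $\hat a_y(x)Z_x$ is within
$$a_y(x)\big(\eta_x\|\zeta\|_2+C\sqrt{\eta_x}\big)$$
of $a_y(x)\lambda_{xy}\zeta$. The sum of these errors has negligible expectation. The expected conditional variance of $Z\hat a_y$ is at most
$$L^{-1}e^{-\alpha\Lambda/2}\sum_xa_y(x)\,\mathbb E\big[K_{xy}\|Z_x\|_2^2\big]\le Ce^{-\alpha\Lambda/2}.$$
The same argument with $\chi(x)$ in place of $Z_x$ finishes (i).

For (ii), it remains to compare $\zeta$ with $Zv_y$. Under (G) they are equal. Under (S) they differ with probability at most $2Le^{-cB^2}$, which is negligible. Under (F), the discarded coordinates in $S_y$ contribute $O(L^{-1/2})$, and the others contribute a vector with second moment $O(\kappa L/n)$.

For (iii), put $\omega_{yy'}=\Lambda^2L\langle|v_y|,|v_{y'}|\rangle$. If $x$ lies in the supports of both $a_y$ and $a_{y'}$, and $\omega_{yy'}\le1$, then
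$$\mathbb EK_{xy}K_{xy'}\le1+\eta+C\omega_{yy'}.$$
Indeed, write $\lambda,\lambda'$ for the two parameters and consider one index $\ell$.

- Under (G), Mehler's formula gives $\mathbb Ekk'=(1-\lambda\lambda'\langle v_y,v_{y'}\rangle)^{-1}$.
- Under (S), $\mathbb Ekk'=1+\lambda\lambda'\,\mathbb E\psi^2\,\langle v_y,v_{y'}\rangle+O(e^{-cB^2})$.
- Under (F), $\bar v_y$ and $\bar v_{y'}$ have disjoint supports, since otherwise $\omega_{yy'}\ge\Lambda^2/L>1$. Given $z_0$, the factors are independent with mean one, so $\mathbb Ekk'=1$.

When $\omega_{yy'}>1$, we use the truncation instead. In both cases,
$$\mathbb E\,\hat a_y(x)\hat a_{y'}(x)\le(1+\eta)a_y(x)a_{y'}(x)+Ca_y(x)\,\omega_{yy'}e^{-\alpha\Lambda/2}/L.$$
Since $\sum_{y'}q(y')\omega_{yy'}\le C\Lambda^2L\kappa/n$, summing gives $\mathbb E\hat A_x^2\le(1+\eta)A_x^2+\eta A_x/n$. Together with (i), this yields $\mathbb E(\hat A_x-A_x)^2\le\eta(A_x+1/n)^2$. Take square roots and sum over $x$. ∎

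### D.2 A main plan and a backup plan

Return to the vectors in (11). We construct two random replacements for each $d_y$, both with nearly the same total signature as $d_y$.

**The main plan.** Under (G) and (S), let $H_y=\{x:\max(a_y(x),d_y(x))>e^{-\alpha\Lambda}/L\}$. For $x\notin H_y$, put
$$I_{xy}=\min\Big\{\log\frac1{La_y(x)},\ \Lambda\Big\}-\alpha\Lambda,\qquad\lambda_{xy}=\operatorname{cor}(I_{xy})/\rho.$$
Under (F), take $H_y=S_y$ and $\lambda_{xy}=1-2\alpha$. In all cases put $\bar\lambda_y=\sum_{x\notin H_y}a_y(x)\lambda_{xy}$. We claim that
$$\rho\bar\lambda_y\ge b_y(a_y)-C\sqrt\alpha\,\rho-o(\rho),$$
with $C$ independent of $\alpha$.

Under (F) this is immediate. Otherwise $|H_y|\le2Le^{\alpha\Lambda}$, so (8) handles the terms in $H_y$. For the other terms, apply (7) to
$$\log\Big(1+\frac1{La_y(x)}\Big)\le I_{xy}+\alpha\Lambda+\log2+\log_+\frac1{na_y(x)},$$
and use $\sum_xa_y(x)\log_+\frac1{na_y(x)}\le1$. This proves the claim.

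For small $\alpha$, (11) now gives $\rho\bar\lambda_y\ge N_y(d_y-a_y)+c\rho/2$. So Lemma 3 applies to the input $a_y1_{H_y^c}$ with $v_y=(d_y-a_y)1_{H_y}/\bar\lambda_y$. Add $a_y1_{H_y}$ to its output, and call the result $\hat a_y$. Since $\mathbb E\|Z(d_y1_{H_y^c})\|_2^2\le e^{-\alpha\Lambda}$, we have $\|Z(\hat a_y-d_y)\|_2=o(1)$ except with negligible probability.

**The backup plan.** By (11) and (P3), $N_y(d_y)\le(1-c')\rho\|a_y\|_1$ for some $c'>0$. Choose an integer $j_0$ and $\sigma<1$ with $\sigma^2(1-2/j_0)\ge1-c'$, and take $\alpha<1-\sigma$. Partition the types into groups $G_1,\dots,G_{j_0}$, each of $\pi$-mass at most $2/j_0$. Writing $G(x)$ for the group of $x$, put
$$v^j_y(x)=\frac{d_y(x)\,1\{x\notin G_j\}}{\sigma^2\|a_y\|_1\,(1-\pi(G(x)))}.$$
By (P1), $N_y(v_y^j)\le\rho$. So Lemma 3 applies to the input $\|a_y\|_1\pi1_{G_j}$ and the vector $v_y^j$, with either $\lambda=\sigma$ or $\lambda=\sigma^2$.

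Let $\tilde a_y$ be the sum over $j$ of the outputs for $\lambda=\sigma^2$. Because $\sum_j\sigma^2\|a_y\|_1\pi(G_j)v_y^j=d_y$, we again have $\|Z(\tilde a_y-d_y)\|_2=o(1)$ except with negligible probability.

**Lemma 4.** *Let $\delta=\Lambda^{-3}$. With probability tending to one, for all sets of rows $\mathcal X$ and of columns $\mathcal Y\subset\mathcal A$,*
$$\tilde A(\mathcal X,\mathcal Y)\le\delta^2\pi(\mathcal X)+\delta^{-2}q(\mathcal Y)^{1+c_1}+\eta.$$

*Proof.* Put $\Gamma_j(\mathcal Y)=\sum_{x\in G_j}(\tilde A(x,\mathcal Y)-\delta^2\pi(x))_+$. Then $\tilde A(\mathcal X,\mathcal Y)\le\delta^2\pi(\mathcal X)+\sum_j\Gamma_j(\mathcal Y)$.

Condition on the signatures outside $G_j$. The rows of $\tilde A$ in $G_j$ become independent. By contraction, the expected supremum over $\mathcal Y$ of the deviation of $\Gamma_j$ from its conditional mean is at most
$$4\sum_yq(y)\,\mathbb E\Big|\sum_{x\in G_j}\varepsilon_x\tilde a_y(x)\Big|\le4\sqrt{e^{-\alpha\Lambda/2}/L}.$$
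This is negligible.

To bound the conditional mean, let $K'_y$ be the product density with $\lambda=\sigma$, viewed as a function of $Z_x$. Put $F_{\mathcal Y}=\sum_{y\in\mathcal Y}q(y)\|a_y\|_1K'_y$. Then $\int F_{\mathcal Y}\,d\nu^L\le q(\mathcal Y)$, and
$$\tilde A(x,\mathcal Y)\le\pi(x)\,(T_\sigma^{\otimes L}F_{\mathcal Y})(Z_x),\qquad F_{\mathcal Y}\le\min(F_{\mathcal Y},1)+(F_{\mathcal A}-1)_+.$$
Hypercontractivity gives $\|T_\sigma^{\otimes L}\min(F_{\mathcal Y},1)\|_2^2\le q(\mathcal Y)^{1+c_1}$. Under (S) it applies because $F_{\mathcal Y}$ depends only on the finitely valued variables $\psi(Z_{\ell x})$.

Since $(t+t'-\delta^2)_+\le\delta^{-2}t^2+t'$ for $t,t'\ge0$, the conditional mean is at most
$$\pi(G_j)\,\delta^{-2}q(\mathcal Y)^{1+c_1}+\pi(G_j)\int(F_{\mathcal A}-1)_+\,d\nu^L.$$
The last term does not depend on $\mathcal Y$. It has negligible expectation by Lemma 3(i) and (iii) with $\lambda=\sigma$. Sum over $j$ and apply Markov's inequality. ∎

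### D.3 Stopping the cascade

By Markov's inequality, with probability tending to one the conclusions of Lemmas 1 and 4 hold together with the following.

- The row sums of $\hat A$ are within $\eta$, in $\ell_1$, of those of $A$. The row sums of $\tilde A$ are within $\eta$ of $\|A\|_1\pi$.
- The column sums of both are within $\eta$, in $\ell_1$, of those of $A$. Also $\langle\phi,\hat A-A\rangle=o(1)$.
- Outside a set $\mathcal Y_0\subset\mathcal A$ with $q(\mathcal Y_0)\le\eta$, both $\hat a_y$ and $\tilde a_y$ have mass $\|a_y\|_1+o(1)$, and their images under $Z$ are within $o(1)$ of $Zd_y$.

The rest of the proof is deterministic. Given a set $\mathcal X$ of *blocked* rows, define
$$\mathcal Y_1=\{y\in\mathcal A:\hat a_y(\mathcal X)>\delta\},\qquad\mathcal Y_2=\mathcal Y_0\cup\{y\in\mathcal A:\tilde a_y(\mathcal X)>\delta\}.$$
Let $\Phi(\mathcal X)$ be the set of rows $x$ at which at least one of
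$$\hat A_x-A_x,\qquad D(x,\mathcal Y_2),\qquad\tilde A(x,\mathcal Y_1)\tag{12}$$
exceeds $m\pi(x)/3$. The map $\Phi$ is monotone.

Put $\mu=\delta^{1+5/c_1}$, and note that $\eta=o(\delta^2\mu)$. We claim that $\pi(\mathcal X)\le\mu$ implies $\pi(\Phi(\mathcal X))\le\mu$. The row sum estimates give $q(\mathcal Y_i)\le C\mu/\delta$ for $i=1,2$. Lemma 4 therefore gives, for every set of rows $\mathcal X'$,
$$\tilde A(\mathcal X',\mathcal Y_i)\le\delta^2\pi(\mathcal X')+C\delta^2\mu.\tag{13}$$
Consider the three quantities in (12) in turn.

1. The first exceeds the threshold on a set of negligible $\pi$-mass.
2. Taking $\mathcal X'=\mathcal X$ in (13) gives $q(\mathcal Y_2)\le C\delta\mu$. So the second exceeds it on $\pi$-mass at most $C\delta\mu$.
3. If $\mathcal X'$ is the set where the third exceeds it, then $m\pi(\mathcal X')/3\le\tilde A(\mathcal X',\mathcal Y_1)$. By (13), $\pi(\mathcal X')\le C\delta^2\mu$.

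This proves the claim. Iterating $\Phi$ from the empty set gives a fixed point $\mathcal X$ with $\pi(\mathcal X)\le\mu$.

Leave the columns in $\mathcal Y_2$ as they are in $P$. From every other column in $\mathcal A$, remove $d_y$ and add
$$a_y^*=\begin{cases}\hat a_y1_{\mathcal X^c},&y\notin\mathcal Y_1,\\ \tilde a_y1_{\mathcal X^c},&y\in\mathcal Y_1.\end{cases}$$
Call these columns *moved*, and let $\Delta(x)$ be the net mass removed from row $x$. Blocked rows receive nothing, so $\Delta(x)\ge0$ there. For the other rows, $\Delta(x)\ge0$ follows from (12) and $D_x-A_x=m\pi(x)$.

The removals and additions just made differ from $D$ and $\hat A$ by $O(\mu/\delta)=O(\delta)$ in $\ell_1$. Hence $\pi^*=\Delta/\|\Delta\|_1$ satisfies
$$\pi^*\le C\pi,\qquad\|\pi^*-\pi\|_1\le C\delta.$$
Each moved column lacks mass $m^*_y=m_y+o(1)\ge c$. Adding $m_y^*\pi^*$ to it produces a coupling $Q^*\in\Pi$ with $\langle\phi,Q^*\rangle=\langle\phi,Q'\rangle+o(1)$.

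### D.4 Making the equations exact

The part of each plan deleted on $\mathcal X$ has mass at most $\delta$ and entries at most $2\Lambda^2/L$. By Lemma 1(a), its image under $Z$ has norm $O(\Lambda\sqrt\delta)=o(1)$. The same lemma gives
$$\|Ze\|_2=o(1)\quad\text{uniformly over all }e\text{ with }|e|\le|\pi^*-\pi|.\tag{14}$$
Since also $\|Z\pi\|_2=o(1)$, the residuals $t_y=Z(u^*_y-w_y)$ are uniformly $o(1)$ in norm. They vanish on unmoved columns. They satisfy $\sum_yq(y)t_y=0$, because $Q^*$ and $P$ have the same row sums.

By (14), the inequality of Lemma 1(b) also holds for $\pi^*$, with a smaller constant. Its left side is the support function of the convex set
$$\Big\{\Big(\sum_x\chi(x),\ Z\chi\Big):|\chi|\le\pi^*\Big\},$$
so this set contains a ball of radius $c$ about zero. For each moved column we may therefore choose $\chi_y$ with
$$\sum_x\chi_y(x)=0,\qquad Z\chi_y=-t_y,\qquad|\chi_y|\le o(1)\,\pi^*.$$

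Let $\bar\chi$ be the $q$-weighted average of the $\chi_y$ over moved columns. Then $Z\bar\chi=0$. Add $\chi_y-\bar\chi$ to each moved column. This preserves both marginals and cancels every residual. It also preserves nonnegativity, since $u_y^*\ge c\pi^*$.

The result lies in $\Theta$ and has value $\langle\phi,Q'\rangle+o(1)$. This completes the proof of Theorem 1. ∎

## E The cell-type examples

Take the link of Section 3. Its columns are $w_y=(1-\gamma)\,\mathrm{unif}(S_y)+\gamma p$, and it has noise floor $\gamma>0$.

**Corollary 2.** *Under (G) or (S), suppose $s=o(M)$, $M=o(n)$, $\sqrt s\,r(n)\to\theta\in(0,\infty)$ and $\sqrt s\,r(M)\to\theta'$. Then the set of pairs $(e_1,e_2)$ attained on $\Theta$ converges in probability, in Hausdorff distance, to the polygon (5).*

*Proof.* Here $s=o(L)$. Let $Q\in\mathcal C(1)$, and let $e_1,e_2$ be the error rates of one column. Cauchy–Schwarz on $S_y$, followed by (P2) and (8), gives
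$$|e_1+e_2-\gamma|\le\sqrt s\,b(u_y)+o(1)\le\theta e_1+\theta'e_2+o(1).$$
This inequality survives averaging over $y$.

Conversely, given a point of (5), take
$$u_y=(1-e_1-e_2)\,\mathrm{unif}(S_y)+e_2\,\mathrm{unif}(\text{family of }y)+e_1p.$$
These columns define a coupling with error rates $e_1+o(1)$ and $e_2+o(1)$. Concavity gives $b(u_y)\ge e_1r(n)+e_2r(M)$, while $\|w_y-u_y\|_2\le|e_1+e_2-\gamma|/\sqrt s+o(\rho)$. So the coupling nearly satisfies level one. By Lemma 2 and the mixing argument of A.1, it is within $o(1)$ of $\mathcal C(1)$.

Theorem 1 now gives convergence of the support function in each direction. For convex subsets of the unit square, this implies Hausdorff convergence. ∎

**Corollary 3.** *Let $\nu$ be uniform on $\{-1,1\}$, let $s$ be fixed, and let $(\log n)/L\to R\in(0,\infty)$. The sharp interval for the total error rate converges in probability to (6), with*
$$\theta=\max\Big\{t\in[0,1]:\ \mathbb E\,\mathsf H\Big(\frac{1+t\bar z}2\Big)\ge\log2-R\Big\},\qquad\bar z=\frac1s\sum_{i=1}^sz_i.$$

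*Proof.* Design (F) holds with $\phi=\pm1\{x\in S_y\}$. For signs, the conditional mean determines the coupling, and its information is $\log2-\mathbb E\,\mathsf H((1+\langle v,z\rangle)/2)$. The set $\mathcal K$ is convex, symmetric and invariant under permutations of coordinates. So the maximum of $|\sum_iv_i|$ on $\mathcal K$ is attained at a constant vector and equals $\theta$.

Thus (4) forces the error rate $e$ to satisfy $|e-\gamma|\le\theta e+o(1)$. Conversely, if $|e-\gamma|\le\theta e$, the columns $(1-e)\,\mathrm{unif}(S_y)+ep$ nearly satisfy level one. Conclude as in Corollary 2. ∎

For $s=1$ and $R\le\log2$, this gives $\theta=1-2\delta$, with $\delta$ the Gilbert–Varshamov distance of Section 3.
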